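# Fundamental Limits of Charge-Balanced Time-Optimal Stimuli for Populations of Weakly Noisy Neuron Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely one bounded, charge-balanced stimulus can hold $N$ identical, uncoupled neurons at their minimum or maximum inter-spike time, when each receives independent noise of small amplitude $\varepsilon$. We assume that the noiseless optimum is a nondegenerate bang-bang cycle and that the noise affects its timing. Among all stimuli, including feedback from the state of every neuron, the smallest relative gap between the mean firing rate and the noiseless optimum is asymptotic to
$$C_*\big(\varepsilon^2\min\{\log N,\ \tfrac23\log(1/\varepsilon)\}\big)^{2/3}$$
as $\varepsilon\to0$ and $N\to\infty$, with an explicit constant $C_*$. Once $N\ge\varepsilon^{-2/3}$, feedback gains nothing at leading order, and a slightly detuned periodic stimulus is asymptotically optimal. Below that size, one bit of feedback per cycle suffices. We prove the law for phase models, and for full state-space models with a weak stimulus and noise confined near the limit cycle, under explicit conditions on the phase response curve.

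## 1. Introduction

Electrical stimulation changes the times at which neurons fire. To protect tissue and electrodes, the current must be bounded and deliver no net charge. Dasanayake and Li [1] characterized the shortest and longest inter-spike times that such a current can produce in one noiseless phase oscillator (see also Nabi and Moehlis [2]). They generated spike trains by repeating the optimal waveform, tested it numerically on the Hodgkin–Huxley equations, and posed the extension to populations. An electrode drives many neurons at once, each with its own noise, and cannot correct them individually. We ask how much of the single-neuron limit survives, and whether measuring the neurons helps.

Earlier work treats the steering of noiseless ensembles [3] and the design of periodic entraining waveforms [4, 5, 6]. Two lines of work on noisy systems are closest to ours. Pikovsky [7] optimized a periodic forcing to suppress the phase diffusion of a noisy oscillator. Cao, Dinis and Parrondo [8] found that a particular feedback protocol for a collective ratchet beats periodic switching for small ensembles but not for large ones. These studies optimize within a class of protocols or compare given ones. To our knowledge, no sharp bound over all feedback laws has been obtained for a noisy population with a common input.

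In this paper, we prove such a bound and construct stimuli that attain it asymptotically, for identical uncoupled neurons whose noiseless optimum is a nondegenerate bang-bang cycle. Such a cycle lies exactly at a saddle-node of the periodically driven system. For small $\varepsilon$, this leads to the following hierarchy.

| Stimulus | Relative gap in firing rate |
|---|---|
| Noiseless optimum, repeated | at least $c\,\varepsilon^{2/3}$ |
| Best open-loop stimulus | $\sim C_*(\tfrac23\varepsilon^2\log\frac1\varepsilon)^{2/3}$ |
| Best feedback, $N\ge\varepsilon^{-2/3}$ | the same, including the constant |
| Best feedback, $1\ll N\le\varepsilon^{-2/3}$ | $\sim C_*(\varepsilon^2\log N)^{2/3}$ |
| Best feedback, fixed $N\ge2$ | of order $\varepsilon^{4/3}$ |
| Best feedback, $N=1$ | $O(\varepsilon^2)$ |

Several ingredients are classical: the escape barrier near a saddle-node [9], the $\varepsilon^{2/3}$ rate at the bifurcation [10], and verification functions built from broken extremals [11]. The factor $3/8$ and the hyperbolic secant that appear below also govern the ground state of a Schrödinger operator with white-noise potential [12, 13]. The main new step is a pathwise comparison of two neurons. It shows that keeping the unluckiest neuron in step costs every other neuron a definite amount, whatever the controller knows.

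Section 2 states and proves the main theorem under structural hypotheses. Section 3 verifies them for phase models, and Section 4 does so for full state-space models. Appendix A states the standard results that we use.

## 2. Charge-Balanced Time-Optimal Control for Populations of Noisy Neuron Oscillators

The state of a neuron is $x=(\theta,r)\in\mathcal X=\mathbb R\times\mathcal B$. Here $\theta$ is the unwrapped phase, which gains $2\pi$ per spike, and $\mathcal B\subset\mathbb R^{d-1}$ is a closed ball. For a phase model, $d=1$ and $\mathcal B$ is a point. Put $\mathbf e=(2\pi,0)$. The population obeys
$$dx_i=\big[f(x_i)+g(x_i)u(t)+\varepsilon^2\tilde f(x_i)\big]dt+\varepsilon\,\sigma(x_i)\,dW_i,\qquad i=1,\dots,N. \tag{1}$$
The coefficients are smooth and $2\pi$-periodic in $\theta$. The term $\tilde f$ accommodates Stratonovich noise and changes of coordinates. If $d>1$, we assume that $f\pm Mg$ point strictly into $\mathcal X$ on its boundary, and that $\sigma$ and $\tilde f$ vanish near the boundary.

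A stimulus is *admissible* if it is progressively measurable for a filtration in which the $W_i$ are independent Brownian motions, and
$$|u(t)|\le M,\qquad \lim_{t\to\infty}\frac1t\,\mathbb E\int_0^tu=0.$$
This allows arbitrary feedback and requires charge balance only on average. The stimuli that we construct are exactly balanced over every stimulus cycle, so the results hold under either requirement.

Let $s=1$ for the minimum-time problem and $s=-1$ for the maximum-time problem, and let $T$ be the optimal noiseless inter-spike time. The relative gap in the mean firing rate is
$$\Delta_t(u)=s\Big(1-\frac{T}{2\pi Nt}\sum_{i=1}^N\mathbb E[\theta_i(t)-\theta_i(0)]\Big).$$
Let $\Delta^{\rm fb}$ be the infimum of $\liminf_{t\to\infty}\Delta_t(u)$ over admissible $u$. Let $\Delta^{\rm ol}$ be the infimum over deterministic admissible $u$. The initial states are arbitrary.

### 2.1. Regular Time-Optimal Cycles and the Main Result

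We call the noiseless problem *regular* if it satisfies (H1)–(H5) below. A *trajectory* is a solution of $\dot x=f+gu$ in $\mathcal X$ with $|u|\le M$.

**(H1)** There are $\mu\in\mathbb R$ and a function $V$ with Lipschitz gradient on a neighborhood of $\mathcal X$ such that $V(x+\mathbf e)=V(x)+sT$ and
$$\nabla V\cdot f+M|\psi|=s,\qquad\text{where }\psi=\nabla V\cdot g-\mu .$$

Define the *loss* $\ell(x,u)=M|\psi(x)|-u\psi(x)\ge0$. Along every trajectory,
$$\tfrac{d}{dt}V(x)=s+\mu u-\ell(x,u). \tag{2}$$
Thus no charge-balanced noiseless stimulus does better than $T$ in the long run.

**(H2)** In any unit time interval, a trajectory spends time at most $C\delta$ in $\{|\psi|\le\delta\}$.

**(H3)** Up to time shifts, exactly one trajectory $(x_*,u_*)$ defined on $\mathbb R$ has zero loss. It lies in the interior of $\mathcal X$ and satisfies $x_*(t+T)=x_*(t)+\mathbf e$. The control $u_*$ is piecewise constant, has minimal period $T$, and has zero mean.

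By (H2), $|u_*|=M$ almost everywhere. Let $q(t)=\nabla V(x_*(t))$, and let $P$ be the time-$T$ map under $u_*$ followed by translation by $-\mathbf e$.

The loss accumulated under $u_*$ over any time interval is minimized by starting on $x_*$. Differentiating the integral of (2) in the starting point shows that $q$ solves the adjoint equation. It is nonzero because $V$ is not constant along $x_*$. Hence $q(0)DP(x_*(0))=q(0)$, so the optimal cycle has multiplier one.

**(H4)** The other $d-1$ eigenvalues of $DP(x_*(0))$ lie in the open unit disc. If $v(t)$ is the periodic solution of the variational equation with $q\cdot v=1$, then
$$a:=-\frac1{2T}\int_0^Tq\cdot D^2(f+u_*g)(x_*)(v,v)\,dt>0. \tag{3}$$

**(H5)** There are a $C^3$ function $\Pi:\mathcal X\to\mathbb R$, an increasing $C^3$ diffeomorphism $\bar P$ of $\mathbb R$, and $L>0$ such that
$$\Pi\circ P=\bar P\circ\Pi,\quad \Pi(x+\mathbf e)=\Pi(x)+sL,\quad \Pi(x_*(0))=0,\quad\nabla\Pi(x_*(0))=q(0).$$
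A $P$-invariant, $\mathbf e$-periodic curve $\Gamma$ attracts $\mathcal X$ uniformly, and $\Pi$ maps $\Gamma$ homeomorphically onto $\mathbb R$.

The noise enters through
$$\Sigma^2=\frac1T\int_0^T|q(t)\sigma(x_*(t))|^2dt,\qquad C_*=\big(\tfrac38\sqrt a\,\Sigma^2\big)^{2/3}.$$

**Theorem 1.** *Suppose that the problem is regular and $\Sigma>0$. Put $S=\min\{\log N,\frac23\log\frac1\varepsilon\}$.*

*(i) As $\varepsilon\to0$ and $N\to\infty$, at any relative rate,*
$$\Delta^{\rm fb}=(C_*+o(1))\,(\varepsilon^2S)^{2/3}.$$
*For all small $\varepsilon$ and all $N\ge2$, the ratio $\Delta^{\rm fb}/(\varepsilon^2S)^{2/3}$ lies between two positive constants.*

*(ii) As $\varepsilon\to0$, uniformly in $N\ge1$,*
$$\Delta^{\rm ol}=(C_*+o(1))\big(\tfrac23\varepsilon^2\log\tfrac1\varepsilon\big)^{2/3}.$$
*This is attained asymptotically by $u_*(t/(1+sb))$ for a suitable $b=(1+o(1))\Delta^{\rm ol}$.*

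*(iii) If $N=1$, then $\Delta^{\rm fb}=O(\varepsilon^2)$. For every $N$ and small $\varepsilon$, $\liminf_t\Delta_t(u_*)\ge c\,\varepsilon^{2/3}$ with $c>0$.*

In particular, if $N=\lceil\varepsilon^{-\gamma}\rceil$ with $\gamma>0$, then
$$\Delta^{\rm fb}/\Delta^{\rm ol}\to\min\{1,3\gamma/2\}^{2/3}.$$

We prove the lower bounds in (i) and (ii) in Section 2.2, the upper bounds in Section 2.3, and (iii) in Appendix B.

### 2.2. Derivation of the Lower Bound

Apply Itô's formula to mollifications of $V$, whose second derivatives are uniformly bounded. In the limit,
$$V(x_i(t))-V(x_i(t'))=\int_{t'}^t\big(s+\mu u-\ell(x_i,u)\big)+\varepsilon\int_{t'}^t\nabla V\sigma\,dW_i+O(\varepsilon^2(t-t')), \tag{4}$$
with a deterministic bound on the error. Consequently,
$$\Delta_t(u)=\bar\ell_t+O(\varepsilon^2)+o_{t\to\infty}(1),\qquad \bar\ell_t=\frac1{Nt}\sum_i\mathbb E\int_0^t\ell(x_i,u). \tag{5}$$
It therefore suffices to bound $\bar\ell_t$ from below.

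We fix a small $\eta>0$. We then choose, in this order, a large integer $K$, a small $\zeta$, the constants $\rho,J$ of Lemma 1, and a small $\varepsilon$. Constants $C_0$ depend only on the model. Constants $C,c$ may depend on the auxiliary choices, but not on $N$, $\varepsilon$ or $u$.

#### 2.2.1. Locking to the Optimal Cycle

Divide time into blocks $[n\tau,(n+1)\tau]$ with $\tau=KT$. Let $\Lambda_{i,n}$ be the integral of $\ell(x_i,u)$ over block $n$.

Neuron $i$ is *quiet* in block $n$ if $|\int_{n\tau}^t\sigma(x_i)dW_i|\le\varepsilon^{-1/6}$ throughout the block. By A1, this fails with probability at most $C\exp(-c\varepsilon^{-1/3})$. The neuron is *locked* in block $n\geq J$ if it is quiet in blocks $n-J,\dots,n+J$ and its total loss in them is at most $\rho$.

Choose $\vartheta_n\in[0,T]$ to minimize $\int_0^\tau|u(n\tau+t)-u_*(\vartheta_n+t)|\,dt$. This choice depends only on the realized stimulus.

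**Lemma 1.** *Given $K$ and $\zeta$, there are $\rho>0$ and $J$ with the following property for small $\varepsilon$. If neuron $i$ is locked in block $n$, then the preceding integral is at most $\zeta$, and $x_i(n\tau+t)$ is within $\zeta$ of $x_*(\vartheta_n+t)$ modulo $\mathbb Z\mathbf e$ for $0\le t\le\tau$.*

*Proof.* Otherwise, take counterexamples with $\rho,\varepsilon\to0$ and $J\to\infty$, and translate their blocks to $[0,\tau]$. Along a subsequence, the controls converge weak-$*$. The paths, after translation by $\mathbb Z\mathbf e$, converge locally uniformly to a trajectory on $\mathbb R$.

Since $\ell$ is affine in $u$, the limit has zero loss. By (H3), it is a shift of $(x_*,u_*)$ by some $\vartheta$. Since $|u_*|=M$, the controls converge in $L^1_{\rm loc}$. Minimality of the period then gives $\vartheta_n\to\vartheta$ modulo $T$, a contradiction. ∎

#### 2.2.2. Comparison of Two Neurons

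Suppose that neurons $i,j$ are locked in a run of consecutive blocks. By continuity, one translation of $x_i$ by an element of $\mathbb Z\mathbf e$ keeps it within $2\zeta$ of $x_j$ throughout the run. With this translation, put
$$\delta_n=x_i(n\tau)-x_j(n\tau),\qquad z_n=V(x_i(n\tau))-V(x_j(n\tau)).$$
Let $B=(1-\eta)a\tau$.

**Lemma 2.** *For large $K$ and small $\zeta$, each neuron $j$ has a sequence $\bar z_n$, determined by $x_j$ and $u$ alone, such that*
$$B(z_n-\bar z_n)^2\le\Lambda_{i,n}+\eta\Lambda_{j,n}+C\varepsilon^{5/3},\qquad |z_n-\bar z_n|\le\eta/B. \tag{6}$$
*This holds whenever $i$ and $j$ are locked in blocks $n-\lceil\log^2\varepsilon\rceil,\dots,n$. For $i=j$ and $z_n=0$, it holds for every $n$.*

*Proof.* Put $\eta'=\eta/3$. In this proof, $o(1)$ tends to zero with $\zeta$ for fixed $K$. Let $\Phi$ be the noiseless flow over block $n$ under the realized stimulus. By (2), the loss of the trajectory starting at $x$ is
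$$\mathcal L(x)=V(x)-V(\Phi x)+s\tau+\mu\textstyle\int u\ \ge0.$$
Write $q=q(\vartheta_n)$ and $v=v(\vartheta_n)$. By (H4), the solution of the variational equation along $x_*$ that starts from $\delta$ at time $\vartheta_n$ is
$$(q\cdot\delta)\,v(\vartheta_n+t)+O(e^{-ct}|\delta|), \tag{7}$$
with constants depending only on the model.

*Step 1: removing the noise within a block.* A quiet neuron stays within $C\varepsilon^{5/6}$ of the trajectory $\bar x$ with the same starting point and stimulus. Where $|\psi(\bar x)|\ge C'\varepsilon^{5/6}$, with $C'$ large, the two values of $\psi$ have the same sign and $\ell(\bar x,u)\le(1+\eta')\ell(x_i,u)$. By (H2), the remaining times have measure $O(\varepsilon^{5/6})$, and there $\ell(\bar x,u)=O(\varepsilon^{5/6})$. Hence
$$\mathcal L(x_i(n\tau))\le(1+\eta')\Lambda_{i,n}+C\varepsilon^{5/3}. \tag{8}$$

*Step 2: $z_n$ controls $\delta_n$.* If both neurons are locked in block $n$, then
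$$\delta_{n+1}=(\mathcal M+o(1))\delta_n+O(\varepsilon^{5/6}),$$
where $\mathcal M$ is the linearized flow along $x_*$. It satisfies $q\mathcal M=q$ and, by (7), tends to $v\otimes q$ as $K\to\infty$. Also, $z_m=q\cdot\delta_m+o(1)|\delta_m|$ for $m=n,n+1$.

Let $C_1=\max|v|$ and $c_1=1/(2+4C_1)$. For large $K$ and small $\zeta$,
$$|\delta_{n+1}|\le C_1|z_n|+c_1|\delta_n|+C\varepsilon^{5/6},\qquad |z_{n+1}|\ge|z_n|-c_1|\delta_n|-C\varepsilon^{5/6}.$$
Thus $E_n=|\delta_n|-2C_1|z_n|$ satisfies $E_{n+1}\le E_n/2+C\varepsilon^{5/6}$. Iterating over the run of locked blocks gives
$$|\delta_n|\le2C_1|z_n|+C\varepsilon^{5/6}. \tag{9}$$

*Step 3: curvature of the loss.* Suppose that $j$ is locked in block $n$, and let $y=x_j(n\tau)$. There is $\zeta_1=\zeta_1(K)>0$ such that, for small $\zeta$ and all $|\delta|\le\zeta_1$,
$$\big|\mathcal L(y+\delta)-\mathcal L(y)-\nabla\mathcal L(y)\cdot\delta-a\tau(q\cdot\delta)^2\big|\le C_0|\delta|^2. \tag{10}$$

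Indeed, $|D\Phi|\le C_0$ near $y$, so the Taylor remainders of $V$ at the two ends contribute at most $C_0|\delta|^2$. The remaining term is $-\frac12q\cdot D^2\Phi(\delta,\delta)$ evaluated on the optimal cycle, up to an error below $|\delta|^2$. By variation of constants, $q\cdot D^2\Phi(\delta,\delta)$ is the integral of $q\cdot D^2(f+u_*g)$ applied twice to (7). By (3), it differs from $-2a\tau(q\cdot\delta)^2$ by at most $C_0|\delta|^2$. This proves (10), with $C_0$ independent of $K$.

Define
$$\bar z_n=-\frac{\nabla\mathcal L(y)\cdot v}{2a\tau}$$
if $j$ is locked in block $n$, and $\bar z_n=0$ otherwise. Since $\nabla\mathcal L$ vanishes on the optimal cycle, $\bar z_n=o(1)$. Also $z_n=o(1)$, which proves the second inequality in (6).

Taking $\delta=\bar z_nv$ in (10) and using $\mathcal L\ge0$ gives
$$(a\tau-C_0)\bar z_n^2\le\mathcal L(y). \tag{11}$$
Together with (8), this settles the case $i=j$.

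*Step 4: completing the square.* Write $\delta_n=z_nv+\delta'$. Then $|\delta'|\le C_0|\delta_n|$ and $q\cdot\delta'=o(1)|\delta_n|$. Applying (10) to $\delta'/\eta'$ and using $\mathcal L\ge0$ gives
$$\nabla\mathcal L(y)\cdot\delta'\ge-\eta'\mathcal L(y)-C_0|\delta_n|^2/\eta'.$$
Applying (10) to $\delta_n$ now gives
$$\mathcal L(y+\delta_n)\ge a\tau(z_n-\bar z_n)^2-a\tau\bar z_n^2+(1-\eta')\mathcal L(y)-C_0|\delta_n|^2/\eta'.$$
By (9), for large $K$,
$$C_0|\delta_n|^2/\eta'\le\eta'a\tau[(z_n-\bar z_n)^2+\bar z_n^2]+C\varepsilon^{5/3}.$$
Using (11), we obtain
$$\mathcal L(y+\delta_n)\ge(1-\eta')a\tau(z_n-\bar z_n)^2-3\eta'\mathcal L(y)-C\varepsilon^{5/3}.$$
Applying (8) to both neurons proves (6). ∎

#### 2.2.3. The Cost of the Unluckiest Neuron

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi^2=1$, and put $k=(\varepsilon^2S)^{1/3}$. For an integer $l$, set
$$\chi_n=\chi(k\tau(n-l)),\qquad\varphi_n=\chi_n^2,\qquad X_i=\sum_n\varphi_n\int_{n\tau}^{(n+1)\tau}\nabla V\sigma\,dW_i.$$
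The *window* $l$ consists of the blocks with $|n-l|\le C/k$. Here $C$ is large enough to include the supports of $\chi_n$ and $\chi_{n-1}$ and the preceding $\lceil\log^2\varepsilon\rceil$ blocks. A neuron is *good* if it is locked throughout the window.

Let $i,j$ be good, or let $i=j$. Subtract (4) for the two neurons, which cancels the term $s+\mu u$. Multiply by $\varphi_n$, sum by parts, and use (6). With $w_n=z_n-\bar z_n$, we get
$$(1+\eta)\sum_n\varphi_n\Lambda_{j,n}\ge\varepsilon(X_j-X_i)+\sum_n\big[B\varphi_nw_n^2-(\varphi_n-\varphi_{n-1})w_n\big]-\sum_n(\varphi_n-\varphi_{n-1})\bar z_n-\frac{C\varepsilon^{5/3}}k .$$

Put $d_n=\chi_n-\chi_{n-1}$. Since $\varphi_n-\varphi_{n-1}=2\chi_nd_n-d_n^2$ and $|w_n|\le\eta/B$, each bracket is at least $-(1+\eta)d_n^2/B$. After this substitution, $i$ occurs only in $X_j-X_i$. We may therefore replace that difference by
$$G_{j,l}=\begin{cases}\max\{X_j-X_i:\ i\text{ good}\}&\text{if $j$ is good},\\0&\text{otherwise.}\end{cases}$$

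Now sum over the windows that lie in $[0,t]$ with a margin of $J$ blocks. The bounded sequence $\bar z_n$ depends on neither $i$ nor $l$. Its contribution therefore telescopes along each path, leaving a boundary term bounded independently of $t$.

Let $\bar G$ be the average of $\mathbb EG_{j,l}$ over $j$ and these $l$. Since $\tau\sum\varphi_n\sim1/k$ and $\sum d_n^2\sim k\tau\int\chi'^2$, for small $\varepsilon$ and large $t$ we have
$$(1+2\eta)\bar\ell_t\ge k\varepsilon\bar G-(1+3\eta)\frac{k^2}a\int\chi'^2-C\varepsilon^{5/3}. \tag{12}$$

It remains to estimate $\bar G$. We may assume $\bar\ell_t\le C_*k^2$, since otherwise the desired bound already holds. The mean loss in a window, including its margin, is then at most $Ck$. By Markov's inequality, the probability that a neuron is not good, averaged over neurons and windows, is at most
$$Ck\le CS^{1/3}e^{-S}. \tag{13}$$
The last inequality is where we use $S\le\frac23\log\frac1\varepsilon$.

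Put $Q=\Sigma^2k^{-1}\int\chi^4$. By Lemma 1, for small $\zeta$ and $\varepsilon$, the quadratic variation $\langle X_i\rangle$ of every good neuron lies in
$$I=[(1-\eta/2)Q,\ (1+\eta/2)Q].$$
The martingales defining the $X_i$ are orthogonal. By A2, $X_i=\beta_i(\langle X_i\rangle)$ for independent Brownian motions $\beta_i$.

Call $i$ *unlucky* if $\max_I\beta_i\le-(1-\eta)\sqrt{2SQ}$. These events are independent and have a common probability $\varpi$. Neuron $i$ is certainly unlucky if $\beta_i$ lies $\sqrt Q$ below this level at the left end of $I$ and then rises by less than $\sqrt Q$ on $I$. Hence, for large $S$,
$$\varpi\ge\exp\Big(-\frac{(1-\eta)^2}{1-\eta/2}S-C\sqrt S\Big)\ge e^{-(1-\eta)S}.$$

Since $N\ge e^S$, Chebyshev's inequality shows that more than $N\varpi/2$ neurons are unlucky with probability at least $1-4e^{-\eta S}$. By (13), the average probability that at least $N\varpi/2$ neurons are not good is at most $CS^{1/3}e^{-\eta S}$. So some neuron is both good and unlucky, with average probability tending to one as $S\to\infty$.

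Likewise, with average probability tending to one, $j$ is good and $\min_I\beta_j\ge-\eta\sqrt{2SQ}$. Therefore $\bar G\ge(1-3\eta)\sqrt{2SQ}$ for large $S$. Since $\varepsilon\sqrt S=k^{3/2}$ and $\varepsilon^{5/3}=o(k^2)$, (12) becomes
$$(1+2\eta)\frac{\bar\ell_t}{k^2}\ge(1-3\eta)\,\Sigma\Big(2\int\chi^4\Big)^{1/2}-\frac{1+3\eta}a\int\chi'^2-o(1). \tag{14}$$

Let $\eta\to0$, and let $\chi$ approach $\sqrt{\lambda/2}\,\operatorname{sech}(\lambda t)$ in $H^1$. The right side approaches $\Sigma\sqrt{2\lambda/3}-\lambda^2/(3a)$, which equals $C_*$ at $\lambda^3=3a^2\Sigma^2/8$. This proves the sharp lower bound in (i).

Next suppose that $S$ is bounded and $N\ge2$. Pair each $j$ with $i=j+1$ modulo $N$. The event $\{\min_I\beta_j\ge\sqrt Q,\ \max_I\beta_i\le0\}$ has probability at least an absolute constant $c_2>0$. The bound $Ck$ in (13) then gives $\bar G\ge c_2\sqrt Q/2$ for small $\varepsilon$. For a sufficiently wide $\chi$, (12) yields $\bar\ell_t\ge ck^2$.

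Finally, for deterministic $u$, replicating the population leaves $\Delta_t(u)$ unchanged. We may thus assume $N\ge\varepsilon^{-2/3}$, which gives the lower bound in (ii). ∎

### 2.3. Synthesis of Asymptotically Optimal Stimuli

We concatenate dilated copies of $u_*$. Cycle $n$ starts at time $t_n$, lasts $(1+sb_n)T$, and uses
$$u(t)=u_*\big((t-t_n)/(1+sb_n)\big),$$
where the small number $b_n$ is chosen at time $t_n$. Every cycle carries zero net charge.

For each neuron, put $\xi_n=x(t_n)-n\mathbf e$ and, from now on, $z_n=\Pi(\xi_n)$. Let $n(t)$ be the first index with $t_n\ge t$. Since $\theta(t_n)/2\pi=n+sz_n/L+O(1)$,
$$t\,\Delta_t=T\,\mathbb E\sum_{n<n(t)}b_n-\frac T{NL}\sum_i\mathbb Ez_{i,n(t)}+O(1). \tag{15}$$
The first term is the cost of detuning, and the second is the cost of phase slips.

#### 2.3.1. The Stroboscopic Dynamics

Differentiating $\Pi\circ P=\bar P\circ\Pi$ twice in the direction $v(0)$ gives $\bar P(z)=z-aTz^2+O(z^3)$. A fixed point of $\bar P$ lifts to a fixed point of $P$ on $\Gamma$, whose trajectory has zero loss by (2). By (H3), the fixed points of $\bar P$ are therefore exactly $L\mathbb Z$. Hence
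$$z-\bar P(z)\ge c\operatorname{dist}(z,L\mathbb Z)^2. \tag{16}$$

Let $P_b$ be the map $P$ for the dilated waveform. Then
$$q(0)\cdot\partial_bP_b(x_*(0))\big|_{b=0}=s\int_0^Tq\cdot\dot x_*=T.$$
Apply Itô's formula to $\Pi$ composed with the noiseless flow to the end of the cycle. This gives
$$z_{n+1}=\Pi(P_{b_n}\xi_n)+\varepsilon\nu_n+O(\varepsilon^2), \tag{17}$$
where $\nu_n$ is a stochastic integral with bounded integrand. Its conditional variance tends to $T\Sigma^2$ as $\varepsilon,b_n\to0$ and $\xi_n\to x_*(0)$ modulo $\mathbb Z\mathbf e$.

Call a quantity *negligible* if it is $O(\exp(-\varepsilon^{-c}))$ for some $c>0$. Suppose that $\sup|b_n|\to0$ with $\varepsilon$. By (H5), A1 and Gronwall's inequality, after an initial transient,
$$\operatorname{dist}(\xi_n,\Gamma)=o(1),\qquad|\nu_n|\le\varepsilon^{-1/12}, \tag{18}$$
except with negligible probability. The test functions below have derivatives bounded by powers of $1/\varepsilon$. The exceptional events therefore contribute negligibly to their expected increments.

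Given $R$ with $c\le R\le C\log\frac1\varepsilon$, define
$$w=\Big(\frac{R\varepsilon^2\Sigma^2}{2a}\Big)^{1/3},\qquad b=aw^2,\qquad\kappa=aTw,\qquad y_n=z_n/w.$$
Locations of $y_n$ are understood modulo $L/w$. For $y_n$ in any fixed bounded interval, and $\xi_n$ as in (18), equation (17) becomes
$$y_{n+1}-y_n=\kappa\Big[(1+o(1))\frac{b_n}b-y_n^2+o(1)\Big]+\frac{\varepsilon}w\nu_n. \tag{19}$$
The last term has conditional mean zero and conditional variance $(1+o(1))\,2\kappa/R$.

#### 2.3.2. A Barrier Function

Take
$$R=\frac34\cdot\frac{1+\eta}{1-3\eta}\,S,\qquad\text{so that}\qquad b=\Big(\frac{1+\eta}{1-3\eta}\Big)^{2/3}C_*(\varepsilon^2S)^{2/3}.$$
Let $\Psi(y)=y^3/3-(1-\eta)y$ and $m=\frac23-2\eta$. Then $2mR=(1+\eta)S$. For small $\eta$,
$$\Psi<-m\ \text{ on }[-3,-2]\cup[1,1+\eta],\qquad\Psi>m\ \text{ on }[-1-\eta,-1].$$

Choose a smooth cutoff $0\le\phi\le1$, supported in $(-3,1+\eta)$ and equal to one on $[-2,1]$. Let $F'$ be the $L/w$-periodic extension of $\phi e^{R\Psi}$. Then $F$ is nondecreasing and gains at least $\eta e^{mR}$ per period.

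We claim that in a cycle with $b_n=b$, and with $\xi_n$ as in (18),
$$\mathbb E\big[F(y_{n+1})-F(y_n)\mid\mathcal F_{t_n}\big]\ge-C\kappa e^{-mR}. \tag{20}$$

Suppose first that $|y_n|\le4$. Under (18), the step is $O(\varepsilon^{1/4})$. The cubic Taylor remainder is therefore at most $CR^2\varepsilon^{3/4}e^{R\Psi(y_n)}=o(\kappa)e^{R\Psi(y_n)}$. Since $1-y^2+\Psi'=\eta$, (19) shows that the expected increment is
$$\kappa e^{R\Psi(y_n)}\big[\eta\phi(y_n)+\phi'(y_n)/R+o(1)\big].$$
This is nonnegative on $[-2,1]$. At the other points within $O(\varepsilon^{1/4})$ of the support of $\phi$, it is at least $-C\kappa e^{-mR}$.

At all remaining points, $F$ does not change under (18). For $z_n\in(4w,L-4w)$, this is because monotonicity of $\bar P$ gives $z_{n+1}\in(3w,L-3w)$. This proves (20).

#### 2.3.3. Case I: Periodic Open-Loop Control

Take $S=\frac23\log\frac1\varepsilon$ and $b_n=b$ for every $n$. Summing (20) and dividing by the gain of $F$ per period gives
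$$\limsup_{n\to\infty}\frac{-\mathbb Ez_n}{n}\le C\kappa e^{-2mR}\le Cwe^{-(1+\eta)S}.$$
Since $e^{-S}=\varepsilon^{2/3}\le Cw$, (15) yields
$$\limsup_{t\to\infty}\Delta_t\le\big(1+o(1)+Ce^{-\eta S}\big)\,b. \tag{21}$$
Letting $\eta\to0$ sufficiently slowly proves (ii). It also proves (i) when $N\ge\varepsilon^{-2/3}$.

#### 2.3.4. Case II: One-Bit Feedback Control

Let $2\le N\le\varepsilon^{-2/3}$, so that $S=\log N$. Use the rule
$$b_n=\begin{cases}b+\varepsilon^{5/6}&\text{if some neuron has }y_n\in[-1-\eta,-1],\\ b&\text{otherwise.}\end{cases}$$
Call cycles of the first kind *corrective*. By the bound on $N$, (18) holds for all neurons at once, except with negligible probability.

In a corrective cycle satisfying (18), each neuron with $|y_n|\le4$ moves upward by $(T+o(1))\varepsilon^{5/6}/w$, which tends to zero. For the other neurons, $F$ is unchanged, as above. Hence $F$ decreases for no neuron. For a neuron that triggered the correction, it increases by at least $c\,\varepsilon^{5/6}e^{mR}/w$.

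Moreover, in any cycle satisfying (18), no neuron crosses $z=-(1+\eta)w$ downward. By (16), none crosses $z=L/2$ upward. Both statements hold modulo $L$. Thus $\mathbb E\max_{n'\le n}|z_{n'}|$ and $\mathbb E|F(y_n)|$ grow at negligible rates.

Let $\omega_c$ be the upper limit of the expected fraction of corrective cycles. Summing the increments of $F$ over neurons and cycles gives
$$\omega_c\,\varepsilon^{5/6}e^{mR}/w\le CN\kappa e^{-mR}.$$
The mean additional detuning therefore satisfies
$$\omega_c\,\varepsilon^{5/6}\le Cw^2Ne^{-(1+\eta)S}\le Cbe^{-\eta S}.$$
By (15), (21) holds again. A fixed $\eta$ gives the uniform upper bound in (i). Letting $S\to\infty$ and then $\eta\to0$ gives the sharp one. ∎

## 3. Examples

### 3.1. General Phase Models

Consider $\dot\theta=\omega+Z(\theta)u$ with a smooth phase response curve $Z$. The bang-bang controls of [1] switch on a level set of $Z$ and have the form
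$$u_\alpha(\theta)=sM\operatorname{sgn}(Z(\theta)-\alpha).$$

**Proposition 2.** *Let $\alpha$ be a regular value of $Z$. Suppose that $\omega+Zu_\alpha$ is bounded below by a positive constant, and that*
$$\int_0^{2\pi}\frac{u_\alpha\,d\theta}{\omega+Zu_\alpha}=0. \tag{22}$$
*Suppose also that the resulting waveform has minimal period $T=\int_0^{2\pi}d\theta/(\omega+Zu_\alpha)$, which is automatic if there are two switchings. Then the problem is regular, with*
$$a=\frac{M\omega^2}{T(\omega^2-\alpha^2M^2)}\sum_{\substack{0\le\theta<2\pi\\Z(\theta)=\alpha}}|Z'(\theta)|,\qquad \Sigma^2=\frac1{T\omega^2}\int_0^{2\pi}\frac{(\omega+\alpha u_\alpha)^2|\sigma|^2}{(\omega+Zu_\alpha)^3}\,d\theta .$$
*In particular, Theorem 1 applies whenever $\sigma\not\equiv0$.*

*Proof.* Positivity of the speed on both sides of a switching gives $|\alpha|M<\omega$. Define
$$V'=\frac s\omega\cdot\frac{\omega+\alpha u_\alpha}{\omega+Zu_\alpha},\qquad\mu=\frac{s\alpha}\omega .$$
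Both branches of $V'$ equal $s/\omega$ at the switchings, so $V'$ is Lipschitz. By (22), its integral over a period is $sT$. We compute $\psi=s(Z-\alpha)/(\omega+Zu_\alpha)$, so $u_\alpha=M\operatorname{sgn}\psi$, and (H1) follows.

The zeros of $\psi$ are simple, and near them $\dot\theta\ge c>0$ for all $|u|\le M$. This gives (H2). Zero loss then forces $u=u_\alpha(\theta)$ almost everywhere, which gives (H3). For (H5), take $\Gamma=\mathbb R$ and $\Pi=q(0)(\theta-\theta_*(0))$.

Finally, $v=1/q$, so (3) reads
$$-2aT=\int_0^{2\pi}Z''\,\frac{s\omega u_\alpha}{\omega+\alpha u_\alpha}\,d\theta.$$
The fraction takes two values. Its value on $\{Z>\alpha\}$ exceeds the other by $2M\omega^2/(\omega^2-\alpha^2M^2)$. Since $\int_{Z>\alpha}Z''=-\sum|Z'|$, we obtain the formula for $a$, and hence (H4). ∎

### 3.2. SNIPER Phase Model

Let $Z=z_d(1-\cos\theta)$ with $z_d>0$, and let the noise be a current, so that $\sigma=Z$. Every $\alpha\in(0,2z_d)$ gives two simple switchings.

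For $s=1$, the integral in (22) is positive near $\alpha=0$. It is negative as $\alpha$ approaches $\min\{2z_d,\omega/M\}$ from below. Theorem 1 therefore applies to the minimum-time problem for every $M>0$.

For $s=-1$, a sign change likewise occurs when $M<\omega/(2z_d)$, which is the bang-bang range found in [1]. In both cases, as $M\to0$,
$$a\sim\frac{Mz_d\omega}\pi,\qquad\Sigma^2\to\frac{3z_d^2}{2\omega^2}.$$

More generally, if $Z$ has exactly two critical points and $M\max|Z|<\omega$, the intermediate value theorem shows that both problems are regular.

## 4. Validation for Full State-Space Models

At fixed $M$, the error of phase reduction can exceed the gaps in Theorem 1. We therefore verify the hypotheses directly for the unreduced equations, with $T$, $a$ and $\Sigma$ those of the full model.

Consider a smooth system $\dot x=f+gu$ in $\mathbb R^d$ with an exponentially stable limit cycle. In isochron coordinates [14] near the cycle,
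$$\dot\theta=\omega+Z(\theta,r)u,\qquad\dot r=A(\theta,r)+A_1(\theta,r)u,\qquad A(\theta,0)=0.$$
A periodic linear change of $r$ makes the symmetric part of $\partial_rA$ negative definite near $r=0$. Let $Z_0=Z(\cdot,0)$ be the phase response curve.

**Proposition 3.** *Suppose that $Z_0$ has a regular value $\alpha_0$ for which $\operatorname{sgn}(Z_0-\alpha_0)$ has zero mean and minimal period $2\pi$. Then there are $r_0,M_0>0$ such that both problems are regular on $\{|r|\le r_0\}$ for $0<M\le M_0$. Moreover,*
$$aT=M\sum_{\substack{0\le\theta<2\pi\\Z_0(\theta)=\alpha_0}}|Z_0'(\theta)|+O(M^2).$$

Thus Theorem 1 holds for each fixed small $M$, provided that the noise is switched off near the boundary of this tube and $\Sigma>0$. For current noise, $\sigma=g$ near the cycle, and $\Sigma>0$ holds automatically for small $M$.

*Proof.* *Step 1: the equation for $V$.* We seek
$$V=\frac{s\theta+Mh}{\Omega},\qquad\Omega=\omega+sM\gamma,\qquad\mu=\frac{s\alpha}\Omega,\qquad T=\frac{2\pi}\Omega,$$
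with $h$ periodic in $\theta$. Then
$$\Omega\psi=s(Z-\alpha)+M(Zh_\theta+A_1\cdot h_r). \tag{23}$$
The equation in (H1) is equivalent to $h_\theta+H(\theta,r,h_r)=0$, where $H=\max\{H_+,H_-\}$ and
$$H_\pm(\theta,r,\lambda)=\frac{\lambda\cdot(A\pm MA_1)\pm s(Z-\alpha)-\gamma}{\omega\pm MZ}.$$

Choose the phase origin so that $Z_0(0)\ne\alpha_0$, and let $\gamma_0$ be the mean of $|Z_0-\alpha_0|$. We take $(M,\alpha,\gamma)$ near $(0,\alpha_0,\gamma_0)$, with $\lambda$ bounded and $|r|\le r_1$ for a small $r_1$.

At $M=0$ we have $H_+-H_-=2s(Z-\alpha)/\omega$. Hence the characteristics of both Hamiltonians cross $\{H_+=H_-\}$ transversally and in the same direction. The period map of the characteristics of $H$ is therefore smooth in the initial point and the parameters. It is symplectic, because the forms $\lambda\cdot dr-H_\pm d\theta$ agree on the switching surfaces.

*Step 2: construction of $h$.* At $M=0$, the period map is
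$$(r,\lambda)\mapsto\big(\Phi_0r,\ D\Phi_0(r)^{-\top}(\lambda-\nabla U(r))\big).$$
Here $\Phi_0$ is the contracting unforced return map, and $U(r)=\omega^{-1}\int_0^{2\pi}|Z-\alpha|\,d\theta$ along the unforced orbit. This period map has a hyperbolic fixed point over $r=0$. Its stable manifold contains the graph of
$$\nabla\sum_{n\ge0}\big(U\circ\Phi_0^n-U(0)\big)$$
over $|r|\le r_1$.

By A3, the fixed point and a forward-invariant graph persist for nearby parameters. The symplectic form vanishes on this graph, because the form is invariant while tangent vectors contract. The graph is therefore that of a gradient, which we take as $h_r(0,\cdot)$.

We now propagate $h(0,\cdot)$ by characteristics, continuing with the same value and gradient across each switching surface, as in [11]. The projected characteristic flow is Lipschitz-close to the unforced flow. It is therefore injective and covers $|r|\le2r_0$ for $0\le\theta\le2\pi$, with $r_0$ independent of small $M$. The resulting solution has Lipschitz derivatives $h_r=\lambda$ and $h_\theta=-H$.

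By invariance of the graph, $h(2\pi,\cdot)-h(0,\cdot)$ is a constant $I_1$, namely the action of the periodic characteristic. Let $I_2=\int\pm\,d\theta/(\omega\pm MZ)$ along that characteristic, using the sign of the active Hamiltonian. Its charge is $MI_2$. Both $I_1$ and $I_2$ are smooth in the parameters, and at $M=0$,
$$I_1=\frac1\omega\int_0^{2\pi}(\gamma-|Z_0-\alpha|)\,d\theta,\qquad I_2=\frac s\omega\int_0^{2\pi}\operatorname{sgn}(Z_0-\alpha)\,d\theta.$$
Their Jacobian in $(\gamma,\alpha)$ is triangular and invertible. The implicit function theorem gives $\gamma(M)$ and $\alpha(M)$ with $I_1=I_2=0$. This proves (H1).

The periodic characteristic projects to a charge-balanced trajectory $x_*$ with zero loss and $r_*=O(M)$. Its period is $T$ by (2). For small $M$, the fields $f\pm Mg$ point into the tube.

*Step 3: (H2) and (H3).* By (23), $\Omega\psi$ differs from $s(Z-\alpha_0)$ by $O(M)$ in Lipschitz norm. Near its zeros, $\psi$ is therefore monotone along every trajectory, at a rate bounded below. This gives (H2).

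A zero-loss trajectory uses $u=M\operatorname{sgn}\psi$, so it follows a projected characteristic. The return map of these characteristics is a contraction. Thus the only such trajectory that stays in the tube for all real times is $x_*$.

The number of switchings is constant for small $M$, and their phases converge as $M\to0$. A period of $u_*$ shorter than $T$, for arbitrarily small $M$, would therefore give $\operatorname{sgn}(Z_0-\alpha_0)$ a period shorter than $2\pi$. This proves (H3).

*Step 4: (H4) and (H5).* As $M\to0$, $P$ converges in every $C^n$ norm to the unforced period map. That map fixes the cycle pointwise and contracts the isochrons. Hence $d-1$ eigenvalues remain in the open unit disc, and A4 supplies $\Gamma$ and a projection onto $\Gamma$ that commutes with $P$.

At $x_*(0)$, the gradient of the $\theta$-coordinate of this projection is a left eigenvector of $DP$ with eigenvalue near one. It is therefore proportional to $q(0)=(s/\omega,0)+O(M)$. Translating this coordinate and rescaling it by a factor of sign $s$ gives $\Pi$, and proves (H5).

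Finally, $v=(s\omega,0)+O(M)$. Since $A(\theta,0)=0$, the vector $D^2f(v,v)$ is $O(M)$, and it has no $\theta$-component. Thus $q\cdot D^2f(v,v)=O(M^2)$, and (3) gives
$$-2aT=M\int_0^{2\pi}Z_0''\operatorname{sgn}(Z_0-\alpha_0)\,d\theta+O(M^2).$$
This is the stated formula for $a$, and it completes (H4). ∎

## 5. Conclusion and Future Work

For identical uncoupled neurons with a regular bang-bang optimum, we have found the leading-order cost of weak noise when one charge-balanced stimulus serves a large population. The single-neuron waveform of [1] keeps its shape, but its period must be detuned. Feedback lowers the required detuning at leading order only below the population size $\varepsilon^{-2/3}$. The same law holds for the unreduced equations under weak stimulation, with noise confined near the cycle.

The results are asymptotic in the logarithmic quantity $S$, and we give no error estimates at physiological noise levels. The bang-singular-bang maximum-time controls of [1] violate (H2) and are not covered. The exact constant for fixed $N$ remains open, as do the effects of heterogeneity and coupling.

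## Appendix A. Standard Results

**A1** (Exponential inequality [15, Ch. IV]). If a continuous local martingale starts at zero and has quadratic variation at most $Q$, then $\mathbb P(\sup|X|\ge r)\le2e^{-r^2/(2Q)}$.

**A2** (Knight's theorem [15, Ch. V]). Let $X_1,\dots,X_N$ be continuous local martingales that start at zero and have zero mutual covariations. On an extension of the probability space, $X_i=\beta_i(\langle X_i\rangle)$ for independent Brownian motions $\beta_i$.

**A3** (Stable manifold theorem [16]). In a smooth family of local diffeomorphisms, a hyperbolic fixed point persists and depends smoothly on the parameters. Compact discs of its stable manifold vary continuously in every $C^n$ topology.

**A4** (Normal hyperbolicity [16, 17]). Suppose that a smooth diffeomorphism, defined near a circle, fixes the circle pointwise and contracts its normal directions exponentially. Every sufficiently $C^5$-close smooth map has a $C^4$ invariant circle that is $C^1$-close to the original and attracts a fixed neighborhood uniformly. The projection onto it along the stable fibers is $C^3$ and commutes with the map.

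## Appendix B. Proof of Theorem 1(iii)

**A single neuron.** The bound $\Delta^{\rm fb}\ge-C\varepsilon^2$ follows from (5).

For the upper bound, consider the map $\xi\mapsto P_{-\Pi(\xi)/T}\,\xi$. Its derivative at $x_*(0)$ has range in $\ker q(0)$ and agrees with $DP$ on that subspace. It is therefore a contraction on a small ball $\mathcal U$ about $x_*(0)$ in a suitable norm.

Working modulo $\mathbb Z\mathbf e$, choose $b_n=-\Pi(\xi_n)/T$ in $\mathcal U$ and $b_n=0$ elsewhere. By (H5) and (16), the neuron enters $\mathcal U$ within a bounded number of cycles, except with negligible probability. It leaves with negligible probability per cycle. Hence slips occur at a negligible rate, and $D_n=\operatorname{dist}(\xi_n,x_*(0)+\mathbb Z\mathbf e)$ satisfies $\mathbb ED_n^2\le C\varepsilon^2$ for large $n$.

The linear terms in (17) cancel, so
$$|\mathbb E[b_{n+1}\mid\mathcal F_{t_n}]|\le C(D_n^2+\varepsilon^2).$$
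Optional stopping in (15) gives $\limsup_t\Delta_t\le C\varepsilon^2$.

**Plain repetition.** Take $b_n=0$ and $R=1$, so that $w$ has order $\varepsilon^{2/3}$. Let $\phi_0(y)=1/(1+(y+2)^2)$. We have
$$\phi_0'-y^2\phi_0\le-c<0\quad\text{on }\mathbb R.$$
Indeed, for $y\ge-2$ both terms are nonpositive and do not vanish together. For $y\le-2$ we have $\phi_0'\le\phi_0$ and $y^2\ge4$. At infinity the expression tends to $-1$.

Let $F'(y)=\sum_{n\in\mathbb Z}\phi_0(y-nL/w)$, so that $F(z/w)=\pi z/L+O(1)$. Fix a large $Y$. If $y_n$ is within $Y$ of $(L/w)\mathbb Z$, then (19) gives an expected increment of at most $-c\kappa/2$.

Otherwise, (16) shows that the noiseless step decreases $F$ by at least $cw$, with $c$ independent of $Y$. By Taylor's formula, the noise changes this expectation by at most $Cw/Y^2$. For large $Y$, we conclude that $\limsup_n\mathbb Ez_n/n\le-cw$. Equation (15) now gives $\liminf_t\Delta_t(u_*)\ge c\,\varepsilon^{2/3}$. ∎
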